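# The Learning Power of Differentially-Private SGD: Averaging, Clipping and Batch Normalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which tasks Differentially-Private Stochastic Gradient Descent (DP-SGD) can learn when the network, the loss and the optimizer are all chosen freely. The answer depends on what is clipped.**

Suppose first that the clipped vector is an average of per-sample gradients over a fixed group, and that the input distribution is known. For every group size and any number of epochs, we show that the entire training run can be simulated by statistical queries with quasi-polynomial overhead. Such training therefore needs resources $2^{\Omega(\sqrt m)}$ to learn $m$-bit parities, which other private algorithms learn from $O(m)$ samples in polynomial time. The assumption on the inputs is necessary: without it, averaging just two gradients before clipping can be superpolynomially better than every per-sample method.

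One Batch Normalization layer over the private group removes the barrier. With that layer, a single step of DP-SGD learns parities from polynomially many samples. It does so through the clipping bias, and any such network fails if clipping is never active. If the layer also sees the labels, DP-SGD matches every differentially-private learner with polynomial overhead in samples.

## 1. Introduction

Almost all private deep learning uses DP-SGD [2]: gradients are clipped, summed and perturbed, and the privacy cost is composed over the iterations. The resulting models are often much worse than non-private ones. Part of this loss is the price of Differential Privacy (DP) itself. Another part may be the price of this particular way of achieving it.

Xiao, Xiang, Wang and Devadas [1] traced much of the loss to clipping bias, and proposed to change what is clipped. They studied per-sample momentum, averages over augmentations, averages over $p$ samples, and Batch Normalization (BN) computed with public data. They argued that plain averaging does not improve the privacy-utility tradeoff. They also left two questions open: whether the utility loss is inherent to the framework, and how BN can be used without public data.

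A convergence bound for a fixed objective cannot answer the first question, because a designer can change the objective. We therefore ask what DP-SGD can *learn*, over all designs. Two features make this difficult. Clipping an average is a nonlinear function of many samples, and general functions of many samples can run arbitrary algorithms. Moreover, DP-SGD reuses its data with noise that may be far below the sampling error, so later gradients do adapt to the particular dataset.

### 1.1. Our Contribution

We measure a learner by a *size* $M$ that bounds its numbers of samples, iterations and trainable weights. Our lower bounds place no limit on the rest of its computation.

1) **Averaging gives only statistical queries.** For a known input distribution, DP-SGD that clips averages over fixed groups can be simulated with $M^{O(\log M)}$ Statistical Queries (SQ), whatever the group size (Theorem 3.1). A similar result holds for small groups that are redrawn in every iteration (Theorem 3.2). These results cover the clipping schemes of [1] and show that the framework itself causes a superpolynomial loss (Corollary 3.3).

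2) **For unknown input distributions, two samples beat one.** On an explicit family of tasks, clipping the average of two gradients succeeds at polynomial size, while per-sample clipping needs size $2^{\Omega(\sqrt m)}$ (Theorem 4.1).

3) **Private BN removes the barrier.** One BN layer lets DP-SGD learn parities (Theorem 5.1). Both a large group and a nonzero clipping bias are necessary for this (Theorem 5.2). A BN layer that also sees labels makes DP-SGD universal for private learning (Theorem 5.3).

| What is clipped, for fixed groups of $p$ samples | Size needed |
|---|---|
| An average of per-sample gradients, any $p$ | $2^{\Omega(\sqrt m)}$ |
| Any function of the group, $p\le m/2$ | $2^{\Omega(\sqrt m)}$ |
| A BN gradient, any $p$, clipping never active | $2^{\Omega(\sqrt m)}$ |
| A BN gradient, $p=m+3$, clipping active | $\mathrm{poly}(m)$ |

TABLE 1: Learning $m$-bit parities on uniform inputs. In the last two rows, labels enter only through the loss.

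Section 2 defines the model. Sections 3, 4 and 5 present the three groups of results, and Section 6 concludes. Proofs are in the appendices.

### 1.2. Related Works

**Clipping and Normalization**: The bias of clipping on a given objective is analyzed in [1], [7], [8]. Clipping group averages goes back to [3], and BN with public data appears in [1], [9]. Recent limitations of DP-SGD concern gradient complexity [10] and the noise required for a given privacy level [11]. These works do not determine which tasks are learnable.

**Statistical Queries and Privacy**: SQ algorithms [4] can be implemented with noisy sums [6]. Kasiviswanathan et al. [5] showed that local DP is equivalent to SQ, while central DP learns parities efficiently. Cheu and Ullman [12] proved exponential lower bounds for parities in the pan-private and single-round shuffle models, which do not allow adaptive passes over the data.

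For queries on $p$ samples with a known input distribution, Blum, Kalai and Wasserman [13] gave an SQ simulation with overhead exponential in $p$. Feldman and Ghazi [14] extended this simulation, treated low-communication queries, and separated the query arities. For clipped averages, our simulation removes the exponential dependence on $p$ and permits data reuse. Our separation uses only Euclidean clipping, rather than an arbitrary two-sample query.

**Universality**: Abbe and Sandon [15] and Abbe et al. [16] showed that non-private SGD on designed networks ranges from SQ learning to general PAC learning, depending on precision and batch size. We follow their use of designed networks. The reduction in Theorem 5.3 combines sample-and-aggregate [20] with the known connection between privacy and replicability [17], [18], [19]. What we add there is its realization by one BN layer and one gradient step.

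**Proof Techniques**: We use the Cauchy–Schwarz method from multiparty communication [21], the boosting argument of [22], and Hermite expansions of likelihood ratios as in [23].

## 2. DP-SGD as a Learning Model

### 2.1. Preliminaries and Notations

**Learning**: A sample is $z=(x,y)\in\mathcal Z=\mathcal X\times\{\pm1\}$, where $\mathcal X$ is finite. The learner receives $n$ independent samples from a distribution $P$. For an input distribution $\mu$, let $\nu$ denote $\mu$ with independent uniform labels. Every $P$ with input distribution $\mu$ satisfies $P\le2\nu$.

For $s\in\mathbb F_2^m$, the parity distribution $P_s$ has uniform $x\in\mathbb F_2^m$ and $y=(-1)^{\langle s,x\rangle}$. A learner *learns* a family of distributions if, on each member, it outputs with probability at least $2/3$ a classifier of accuracy at least $0.6$.

**Definition 2.1** (Differential Privacy [26])**.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ differing in one sample.*

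**Definition 2.2** (Statistical Query [4])**.** *A statistical query of tolerance $\kappa$ specifies $\phi:\mathcal Z\to[-1,1]$ and receives an arbitrary number within $\kappa$ of $\mathbb E_P\phi$.*

**DP-SGD**: By rescaling, we take the clipping threshold to be one and write $\mathsf{CP}(v)=v/\max\{1,\|v\|\}$.

**Definition 2.3** (Grouped DP-SGD)**.** *Split the samples into $N=n/p$ fixed groups $B_1,\dots,B_N$. In iteration $k=1,\dots,T$, the learner chooses maps $g_{kj}:\mathcal Z^p\to\mathbb R^d$, using its coins and the earlier releases. Group $j$ is selected independently with a predetermined probability $q_{kj}$, and the learner sees*

$$G_k=\sum_{j\text{ selected}}\mathsf{CP}\big(g_{kj}(B_j)\big)+\sigma\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d).$$

*The transcript $G$ consists of the coins and the releases, and its law is denoted $Q_P$. The output is any function of $G$. The learner is **averaged** if $g_{kj}(z_1,\dots,z_p)=\frac1p\sum_i\gamma_{kj}(z_i)$ for some maps $\gamma_{kj}$.*

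Standard DP-SGD is the case $p=1$. Since the maps $\gamma_{kj}$ are arbitrary, averaged learners include inner-outer momentum, self-augmentation, all per-sample normalization layers, and the BatchClipping method of [1], which uses unlabelled public inputs. The schedules $q_{kj}$ include Poisson sampling, full batches and cyclic passes.

**Definition 2.4** (Size)**.** *For an integer $M\ge10$, a learner has size $M$ if $n,T,d\le M$, $\sigma\ge1/2$, and*

$$\sum_k q_{kj}^2/\sigma^2\le\ln M\quad\text{for every }j.\tag{1}$$

*For averaged learners we also require $\|\gamma_{kj}\|\le2^M$.*

Condition (1) is a weak privacy requirement. The order-2 Rényi cost of a sampled Gaussian step is $\ln(1+q^2(e^{1/\sigma^2}-1))$ [24], which is at least $q^2/\sigma^2$. So (1) holds whenever the usual accountant reports an order-2 cost of at most $\ln M$. Any positive constant could replace $1/2$. All implicit constants below are absolute.

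In our positive results, $\epsilon\in(0,1)$, $\delta\in(0,1/2)$, and all $q_{kj}=1$. Changing a sample changes one clipped vector by at most 2, so $\sigma=O(\sqrt{T\ln(1/\delta)}/\epsilon)$ gives $(\epsilon,\delta)$-DP [26].

### 2.2. Observation on Clipping Bias

Clipping a vector of norm $R$ at threshold $c$ multiplies it by $\min\{1,c/R\}$. For $0<\zeta<c$,

$$2\min\{1,\tfrac cR\}-\min\{1,\tfrac{c-\zeta}R\}-\min\{1,\tfrac{c+\zeta}R\}=\frac{(\zeta-|R-c|)_+}{R}.\tag{2}$$

Three thresholds therefore reveal how often a group's gradient has norm near $c$. That norm depends on inner products between different samples' gradients. In this way, clipping bias carries information about *relations* between samples. The rest of the paper determines when this information helps.

## 3. Theoretical Analysis of Averaged Clipping

### 3.1. Fixed Groups

**Theorem 3.1.** *Fix an input distribution $\mu$ and an averaged learner of size $M$, with any group size $p$. There is an algorithm making $M^{O(\log M)}$ statistical queries of tolerance $M^{-O(\log M)}$ such that, for every $P$ with input distribution $\mu$, its output is within total variation distance $3/M$ of $Q_P$.*

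*Proof.* See Appendix A. □

The simulator uses its queries to learn a rule for generating synthetic labels, and then runs the learner on synthetic data. The analysis has three steps. Privacy forces the transcript to depend on the data distribution only through moments of logarithmic degree in the clipped vectors. Euclidean clipping makes those moments mixtures of pairwise interactions. Finally, the expectation of a product of pairwise interactions is controlled by single-sample statistics, at a cost polynomial in $p$.

Conversely, any SQ algorithm can be run by per-sample DP-SGD with polynomial overhead, using a fresh block of samples for each query [6]. For known $\mu$, averaged DP-SGD and SQ learning thus have the same power up to quasi-polynomial factors.

### 3.2. Redrawn Groups

The experiments in [1] use small groups that are drawn anew in every iteration. We model this by a *regrouping* learner. In each iteration, each sample independently stays out with probability $1-q$ and otherwise joins one of $N$ bins uniformly at random. The release is $\sum_b\mathsf{CP}(g_k(\text{bin }b))+\sigma\xi_k$. Here $g_k$ is an arbitrary, adaptively chosen function that vanishes on bins with more than $p$ samples. Size $M$ now means $n,N,T,d\le M$, $\sigma\ge1/2$ and $Tq^2/\sigma^2\le\ln M$.

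**Theorem 3.2.** *Theorem 3.1 holds for regrouping learners of size $M$, with $\exp(O(p^5\log^6M))$ queries of tolerance $\exp(-O(p^5\log^6M))$.*

*Proof.* See Appendix B. □

### 3.3. Implications

**Corollary 3.3.** *An averaged learner that learns $m$-bit parities has size $M\ge2^{\Omega(\sqrt m)}$. A regrouping learner that does so has $p^5\log^6M=\Omega(m)$.*

*Proof.* See the end of Appendix B. □

For constant $\epsilon$, parities are learnable under DP from $O(m)$ samples in polynomial time [5]. They are also learnable by non-private SGD on a polynomial-size network [15]. The superpolynomial cost therefore comes from the combination of gradient training and privacy used in DP-SGD. No improvement to the per-sample network, loss or preprocessing can remove it.

## 4. Data Perspective: Unknown Input Distribution

Theorem 3.1 supports the view in [1] that averaging brings little. When the input distribution is unknown, however, identity (2) can extract information that no efficient SQ algorithm can.

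Let $s\in\mathbb F_2^m$, and let $A=(A_1,\dots,A_m)$ be symmetric $m\times m$ matrices over $\mathbb F_2$. A sample from $P_{s,A}$ has input $(x_0,h_1,\dots,h_m)$ with independent parts, and label $(-1)^{\langle s,x_0\rangle}$. The vector $x_0$ is uniform. If $s_j=0$, then $h_j$ is uniform in $\mathbb F_2^m\times\mathbb F_2^m$. If $s_j=1$, then $h_j=(u,A_ju)$ for uniform $u$.

**Theorem 4.1.** *On the family $\{P_{s,A}\}$:*

*(a) An $(\epsilon,\delta)$-DP averaged learner with $p=2$ and size $\mathrm{poly}(m,1/\epsilon,\ln(1/\delta))$ recovers $s$ with probability $0.99$.*

*(b) Every learner with $p=1$ needs size $2^{\Omega(\sqrt m)}$.*

*(c) If $\mathsf{CP}(v)$ is replaced by the soft rule $v/\sqrt{1+\|v\|^2}$, every averaged learner needs size $2^{\Omega(\sqrt m)}$, for every $p$.*

*Proof.* See Appendix C. □

Part (c) shows that the advantage in (a) depends on the corner of the hard clipping rule.

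## 5. Network Architecture Perspective: Private Batch Normalization

A *one-BN network* consists of frozen per-sample circuits, one BN layer with a skip connection around it, and trainable weights $w\in\mathbb R^d$. The BN layer is the only place where the samples of a group interact. The circuits may use random bits drawn for each group. We train with the hinge loss and clip the gradient of the group's average loss. No public data is used.

### 5.1. Learning through the Bias

Call a learner *label-blind* if each group gradient has the form $\sum_i\gamma_i(x_1,\dots,x_p,y_i)$. This holds for every ordinary BN classifier, because labels enter only through a sum of per-sample losses.

**Theorem 5.1.** *For $m\ge8$, there is a label-blind one-BN network with $\mathrm{poly}(m)$ gates and $d=m$ that has the following property. One step of $(\epsilon,\delta)$-DP-SGD from $w=0$, with $p=m+3$ and $n=\mathrm{poly}(m)\sqrt{\ln(1/\delta)}/\epsilon$, produces with probability $0.99$ a network that computes the target parity exactly.*

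*Proof.* See Appendix D. □

**Theorem 5.2.** *Suppose a grouped learner of size $M$ learns $m$-bit parities.*

*(a) Its group size satisfies $p\ge m-O(\log^2M)$.*

*(b) If it is label-blind and $\|g_{kj}\|\le1$ always, so that clipping is never active, then $M\ge2^{\Omega(\sqrt m)}$.*

*Proof.* See Appendix E. □

The group size in Theorem 5.1 is thus optimal up to an additive $O(\log^2m)$. Together with Corollary 3.3, the theorem also shows that BN over private samples is superpolynomially stronger than BN over public ones.

### 5.2. Universality

A *task* assigns to each distribution in some family a set of acceptable classifiers, each described by $K$ bits. An algorithm is *replicable* if two runs with the same coins on independent samples agree with probability at least $0.99$ [17]. We now let the BN layer see labelled samples during training.

**Theorem 5.3.** *There is a constant $c>0$ for which the following holds. Suppose a $(1,c/n_0)$-DP algorithm solves a task with probability $0.99$ from $n_0$ samples. Then one step of $(\epsilon,\delta)$-DP-SGD on a one-BN network with $d=K$ solves it with probability $0.9$ from*

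$$n=O\Big(n_0^2\sqrt{K\ln(2K)\ln(1/\delta)}\big/\epsilon\Big)$$

*samples. If instead a polynomial-time replicable algorithm solves the task with probability $0.99$ from $p$ samples, the same holds with $p$ in place of $n_0^2$. In that case the network has polynomial size, provided the classifiers can be evaluated in polynomial time.*

*Proof.* See Appendix F. □

In the first statement the frozen circuit may be very large. The comparison with Section 3 remains fair, since the lower bounds there also allow unlimited computation.

## 6. Conclusion and Prospects

The utility loss of DP-SGD is inherent as long as samples interact only through the average of their gradients. For a known input distribution, such training has the power of statistical queries. One normalization layer over labelled private samples raises this to the power of all private learners. With an ordinary label-blind BN layer, clipping bias can be the only source of the learning signal.

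Our positive results use designed networks and establish what is possible, not what standard architectures do. Two technical questions remain open. The first is whether the overhead in Theorem 3.1 can be made polynomial. The second is whether that theorem extends to groups that are both large and redrawn in every iteration, a case that Theorems 3.1 and 3.2 do not cover.

## Appendix A. Proof of Theorem 3.1

A *test* is a function $\phi:\mathcal Z\to\mathbb C$ with $|\phi|\le1$. For a distribution $\mathcal T$ on tests, write

$$\Delta_{\mathcal T}(P,P')=\mathbb E_{\phi\sim\mathcal T}|\mathbb E_P\phi-\mathbb E_{P'}\phi|.$$

We first show that for each $P'$ with input distribution $\mu$ there is a $\mathcal T$ such that, for all $P$ with input distribution $\mu$,

$$\mathrm{TV}(Q_P,Q_{P'})\le\frac1M+W\sqrt{\Delta_{\mathcal T}(P,P')},\qquad W=M^{O(\log M)}.\tag{3}$$

### A.1. From Transcripts to Moments

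A transcript $G$ determines the functions $\psi_{kj}=\mathsf{CP}\circ g_{kj}$. Let $r=\lceil C\ln M\rceil$ for a large constant $C$. For a multi-index $\alpha$ with $|\alpha|\le r$, let $\psi_j^\alpha$ be the corresponding monomial in the $Td$ coordinates of $\psi_{1j},\dots,\psi_{Tj}$. For each $j$ there are at most $(2M^2)^r$ such monomials. Define

$$D(G)=\max_{j,\ |\alpha|\le r}\big|\mathbb E_{P^p}\psi_j^\alpha-\mathbb E_{P'^p}\psi_j^\alpha\big|.$$

**Lemma A.1.** *For every grouped learner of size $M$ and all $P,P'$,*

$$\mathrm{TV}(Q_P,Q_{P'})\le1/M+M^{O(\log M)}\,\mathbb E_{G\sim Q_{P'}}D(G).$$

*This holds for any clipping rule with values in the unit ball.*

*Proof.* We change the law of the groups from $P'^p$ to $P^p$ one at a time. Consider the change of group $j$, and drop the index $j$. Let $\mathsf R$ be the joint law of the other groups, their selections and the transcript, in the run with group $j$ deleted. Under $\mathsf R$, each $\xi_k$ is standard Gaussian and independent of the past. For $t\in\mathbb C$ and $B\in\mathcal Z^p$, put

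$$L_{k,t}=\exp\Big(\frac{t\langle\psi_k(B),\xi_k\rangle}{\sigma}-\frac{t^2\|\psi_k(B)\|^2}{2\sigma^2}\Big),\qquad F_t(B)=\prod_k\big(1-q_k+q_kL_{k,t}\big).$$

The run in which group $j$ equals $B$ has density $F_1(B)$ with respect to $\mathsf R$.

Given the past, $\mathbb EL_{k,t}=1$ and $\mathbb E|L_{k,t}|^2\le e^{|t|^2/\sigma^2}$. For $|t|=2$, iterated conditioning, (1) and $\sigma\ge1/2$ give

$$\mathbb E_{\mathsf R}|F_t(B)|^2\le\prod_k\big(1+q_k^2(e^{4/\sigma^2}-1)\big)\le M^{C_0}$$

for an absolute constant $C_0$. The function $t\mapsto F_t(B)$ is entire. By Cauchy's formula, its $i$-th Taylor coefficient has $L^2(\mathsf R)$ norm at most $2^{-i}M^{C_0/2}$. Let $\tilde F(B)$ be the sum of the coefficients of order at most $r$. For $C$ large enough and every $B$,

$$\mathbb E_{\mathsf R}|F_1(B)-\tilde F(B)|\le2^{-r}M^{C_0/2}\le\frac1{4M^2}.\tag{4}$$

The generating function of the Hermite polynomials gives $\tilde F(B)=\sum_{|\alpha|\le r}c_\alpha\psi^\alpha(B)$, where

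$$c_\alpha=\prod_{k:\,\alpha_k\ne0}q_k\prod_{a=1}^d\frac{\mathrm{He}_{\alpha_{k,a}}(\xi_{k,a})}{\alpha_{k,a}!\,\sigma^{\alpha_{k,a}}}.$$

These coefficients do not depend on $B$, and $\mathbb E_{\mathsf R}c_\alpha^2\le4^r$.

Let $\theta=1/(2M^2(4M^2)^r)$, and let $E$ be any set of transcripts on which $D\le\theta$. Changing the law of group $j$ changes the probability of $E$ by

$$\Big|\mathbb E_{\mathsf R}\big[\mathbf 1_E\,(\mathbb E_{P^p}F_1-\mathbb E_{P'^p}F_1)\big]\Big|\le\frac1{2M^2}+\theta\sum_\alpha\mathbb E_{\mathsf R}|c_\alpha|\le\frac1{M^2}.$$

Summing over the $N\le M$ groups gives $|Q_P(E)-Q_{P'}(E)|\le1/M$. Hence

$$\mathrm{TV}(Q_P,Q_{P'})=\sup_{E'}\big(Q_{P'}(E')-Q_P(E')\big)\le1/M+Q_{P'}(D>\theta).$$

Markov's inequality completes the proof. □

### A.2. From Moments to Pairwise Interactions

A *pair product* is a function

$$\Phi(z_1,\dots,z_p)=\prod_ih(z_i)\prod_{i<l}U(z_i,z_l),$$

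where $h$ and $U$ are complex-valued, $|h|,|U|\le1$, and $U$ is symmetric. A function has *weight* at most $b$ if it is an integral of pair products against a complex measure of total variation at most $b$. Pair products are closed under multiplication, so weights are submultiplicative.

**Lemma A.2.** *If $\|\gamma\|\le2^M$, each coordinate of $\mathsf{CP}(\frac1p\sum_i\gamma(z_i))$ has weight $O(M)$.*

*Proof.* Let $\chi$ equal 1 on $[-1,1]$, vanish outside $[-4,4]$, and be linear in between. Let $\vartheta$ be a compactly supported Lipschitz function with $\vartheta(t)=t$ on $[-2,2]$. Put

$$\kappa_0(t)=\frac{\chi(t)}{\max\{1,\sqrt{|t|}\}},\qquad\kappa_1(t)=\frac{\chi(t)-\chi(4t)}{\sqrt{|t|}},$$

where $\kappa_1=0$ on $[-1/4,1/4]$. For $\|v\|\le2^M$, a telescoping sum gives

$$\mathsf{CP}(v)_a=\vartheta(v_a)\kappa_0(\|v\|^2)+\sum_{l=1}^M\vartheta(2^{-l}v_a)\,\kappa_1(4^{-l}\|v\|^2).$$

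The functions $\vartheta,\kappa_0,\kappa_1$ are Lipschitz and compactly supported, so their Fourier transforms are integrable, by Plancherel and Cauchy–Schwarz. Each term above is therefore an integral of functions $e^{\mathrm i\omega v_a+\mathrm i\lambda\|v\|^2}$ against a measure of total variation $O(1)$. For $v=\frac1p\sum_i\gamma(z_i)$, expanding $\|v\|^2$ shows that each such function is a pair product. □

### A.3. From Pairwise Interactions to Tests

**Lemma A.3.** *For every pair product $\Phi$ and every $P'$ with input distribution $\mu$, there is a distribution $\mathcal T_\Phi$ on tests such that, for all $P$ with input distribution $\mu$,*

$$|\mathbb E_{P^p}\Phi-\mathbb E_{P'^p}\Phi|\le3p^{3/2}\sqrt{\Delta_{\mathcal T_\Phi}(P,P')}.$$

*Proof.* Let $\mathcal T_\Phi$ be the equal mixture of two kinds of tests:

- $U(z,\cdot)\overline{U(z',\cdot)}$, with $z,z'\sim\nu$ independent;
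- $h(\cdot)\prod_{l=1}^{p-1}U(\cdot,z_l)$, with $z_l\sim P'$ independent.

Let $\Delta_1$ and $\Delta_2$ be their mean discrepancies, so that $\Delta_1+\Delta_2=2\Delta_{\mathcal T_\Phi}$. Write $P-P'=f\nu$, where $|f|\le2$, and define $K_P(z,z')=\mathbb E_P[U(z,\cdot)\overline{U(z',\cdot)}]$.

Change the law of $z_i$ from $P'$ to $P$, while $i-1$ of the other samples have law $P$ and $p-i$ have law $P'$. The factors of $\Phi$ that do not involve $z_i$ have modulus at most one. So the change $e_i$ in $\mathbb E\Phi$ satisfies

$$|e_i|^2\le\mathbb E_{(z_l)_{l\ne i}}\Big|\mathbb E_{z\sim\nu}f(z)h(z)\prod_{l\ne i}U(z,z_l)\Big|^2=\mathbb E_{z,z'\sim\nu}\Big[f(z)f(z')h(z)\overline{h(z')}\,K_P^{i-1}K_{P'}^{p-i}\Big].$$

Both kernels have modulus at most one. Replacing $K_P$ by $K_{P'}$ therefore changes the last expression by at most $4p\,\mathbb E|K_P-K_{P'}|=4p\Delta_1$. After the replacement, the expression is the mean squared discrepancy of a test of the second kind, which is at most $2\Delta_2$. Thus $|e_i|^2\le8p\,\Delta_{\mathcal T_\Phi}$. Sum over $i$. □

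By Lemma A.2, every monomial $\psi_j^\alpha$ has weight $O(M)^r$. Define $\mathcal T$ as follows. Draw $G\sim Q_{P'}$ and a uniform pair $(j,\alpha)$. Draw $\Phi$ from the normalized absolute value of the measure representing $\psi_j^\alpha$, and then draw a test from $\mathcal T_\Phi$. This distribution does not depend on $P$. Bounding the maximum in $D$ by a sum, and applying Lemma A.3 and Jensen's inequality, gives

$$\mathbb E_{Q_{P'}}D\le M^{O(\log M)}\sqrt{\Delta_{\mathcal T}(P,P')}.$$

With Lemma A.1, this proves (3).

### A.4. The Simulator

Let $\eta(x)=\mathbb E_P[y\mid x]$ and $\kappa=(MW)^{-2}$. The simulator maintains a function $\eta':\mathcal X\to[-1,1]$, initially zero. Together with $\mu$, it defines a distribution $P'$ with $\mathbb E_{P'}[y\mid x]=\eta'(x)$.

The simulator repeatedly draws a test from the $\mathcal T$ of the current $P'$, and queries its real and imaginary parts with tolerance $\kappa/12$. Suppose an answer differs from the corresponding $P'$-expectation by at least $\kappa/4$. Write that part, negated if necessary, as $a_0(x)+y\,a(x)$. Then $|a|\le1$ and $\mathbb E_\mu[(\eta-\eta')a]\ge\kappa/6$. The simulator replaces $\eta'$ by $\eta'+\kappa a/6$, truncated to $[-1,1]$. This lowers $\mathbb E_\mu(\eta-\eta')^2$ by at least $\kappa^2/36$, so there are at most $36/\kappa^2$ updates.

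The simulator stops after $\lceil(4/\kappa)\ln(37M/\kappa^2)\rceil$ consecutive draws without an update, and outputs a sample from $Q_{P'}$.

If $\Delta_{\mathcal T}>\kappa$, a draw has discrepancy at least $\kappa/2$ with probability at least $\kappa/4$. One of its two parts then has discrepancy at least $\kappa/3$, which forces an update. So with probability at least $1-1/M$, the final $P'$ has $\Delta_{\mathcal T}\le\kappa$. In that case (3) gives $\mathrm{TV}(Q_P,Q_{P'})\le2/M$. The number of queries and the inverse tolerance are polynomial in $MW$. □

## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

**Theorem 3.2.** By Section A.4, it suffices to prove (3) with $W=\exp(O(p^5\log^6M))$. We change the law of one sample at a time. Let $\mathsf R$ be the law of the run with that sample deleted, including the other samples and their bins.

Write $\psi_k=\mathsf{CP}\circ g_k$ and $v_{kb}(z)=\psi_k(\text{bin }b\cup\{z\})-\psi_k(\text{bin }b)$, so that $\|v_{kb}\|\le2$. Define $F_t(z)$ as in Lemma A.1, with $L_{k,t}$ replaced by the average over $b$ of the factors with shift $v_{kb}(z)$. By convexity, for $|t|=2$,

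$$\mathbb E_{\mathsf R}|F_t|^2\le\big(1+q^2(e^{16/\sigma^2}-1)\big)^T=M^{O(1)}.$$

So (4) holds for some $r=\Theta(\log M)$. The truncation $\tilde F$ has $M^{O(r)}$ monomials in the coordinates of the $v_{kb}$, again with $\mathbb E_{\mathsf R}c_\alpha^2\le4^r$.

Put $u=rp$. Each nonzero monomial is described by a *pattern* $\pi$. This is a list of at most $r$ triples, each consisting of an iteration, a coordinate, and a set of at most $p$ sample indices. There are $M^{O(u)}$ patterns. Let $I$ be the union of the index sets of $\pi$, so that $|I|\le u$. The monomial is a function $\phi_\pi(z;G,z_I)$ bounded by $2^r$. Let $\Delta_\pi(G,z_I)$ be its discrepancy between $z\sim P$ and $z\sim P'$.

For $\theta\in(0,1)$, call $G$ *good* if $\mathbb E_{z_I\sim\nu^I}\Delta_\pi(G,z_I)\le\theta^2$ for every $\pi$. We claim that for every $L\ge\ln M$ and every pattern avoiding the deleted sample,

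$$\mathsf R\big(G\text{ is good},\ \Delta_\pi>\theta\big)\le e^{-L}+e^{O(u^4L)}\sqrt{2^u\theta}.\tag{5}$$

This is trivial if $I$ is empty. Otherwise, consider the run $\mathsf R'$ in which the samples in $I$ never take part. There $z_I$ is independent of $G$ and has law at most $2^u\nu^I$. By Markov's inequality, the event in (5) has $\mathsf R'$-probability at most $2^u\theta$.

To compare the two runs, call an iteration of $\mathsf R$ *crowded* if at least two samples of $I$ take part. The number of crowded iterations is binomial with mean at most $u^2Tq^2\le u^2\sigma^2L$. By the Chernoff bound, it exceeds $6(u^2\sigma^2+1)L$ with probability at most $e^{-L}$.

Condition on a set of crowded iterations within this bound. Given the data, the other samples' bins and the past, the likelihood ratio of a release under $\mathsf R$ and $\mathsf R'$ has second moment:

- at most $e^{4u^2/\sigma^2}$ in a crowded iteration;
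- at most $1+u^2q^2(e^{4/\sigma^2}-1)$ otherwise, since one sample of $I$ then takes part with conditional probability at most $uq$.

The product of these bounds is $e^{O(u^4L)}$. Cauchy–Schwarz now gives (5).

Let $b$ be the $\mathsf R$-probability that the event in (5) occurs for some such $\pi$. For a set of good transcripts, changing the law of one sample changes its probability by at most

$$\frac1{2M^2}+M^{O(r)}\big(\theta+\sqrt b\big).$$

Take $L=C_1u\ln M$ and then $\theta=e^{-C_2u^4L}$, with large constants $C_1$ and $C_2$. The last display is then at most $1/M^2$. As in Lemma A.1, it follows that

$$\mathrm{TV}(Q_P,Q_{P'})\le1/M+Q_{P'}(G\text{ is not good}).$$

Let $\mathcal T$ be the law of $2^{-r}\phi_\pi(\cdot\,;G,z_I)$ for $G\sim Q_{P'}$, uniform $\pi$ and $z_I\sim\nu^I$. By Markov's inequality, the last probability is at most $M^{O(u)}\theta^{-2}\Delta_{\mathcal T}$. Since $\Delta_{\mathcal T}\le2$, this proves (3) with $W=\exp(O(u^5\log M))$. □

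**Corollary 3.3.** Apply (3) with $P'=\nu$. The functions $y(-1)^{\langle s,x\rangle}$ are orthonormal in $L^2(\nu)$. By Bessel's inequality, every test has mean discrepancy at most $2^{-m/2}$ between $P_s$ and $\nu$, for uniform $s$. Hence

$$\mathbb E_s\mathrm{TV}(Q_{P_s},Q_\nu)\le1/M+W2^{-m/4}.$$

Under $Q_\nu$ the output is independent of $s$, and a classifier has accuracy at least $0.6$ on at most 25 parities. Learning therefore requires $2/3\le25\cdot2^{-m}+1/M+W2^{-m/4}$, so $\log W=\Omega(m)$. □

## Appendix C. Proof of Theorem 4.1

For $h=(u,v)$ and $h'=(u',v')$, put $[h,h']=\langle u,v'\rangle+\langle u',v\rangle\in\mathbb F_2$. For two independent samples, $[h_j,h_j']=0$ always if $s_j=1$, because $A_j$ is symmetric. If $s_j=0$, it equals 1 with probability $(1-4^{-m})/2$.

**(a)** Write $h$ as a word of $m$ symbols $(u_a,v_a)\in\mathbb F_2^2$, and append the parity of the number of nonzero symbols. Any two symbols $b,b'\in\mathbb F_2^2$ satisfy

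$$\mathbf 1[b\ne b']\equiv\det(b,b')+\mathbf 1[b\ne0]+\mathbf 1[b'\ne0]\pmod 2.$$

So the Hamming distance $H$ between two extended words has parity $[h,h']$. If $s_j=1$, then $H$ is even. If $s_j=0$, some fixed odd value $H^*$ has probability at least $1/(4m)$.

Let $e(h)$ be the one-hot encoding of the extended word. The average of $e(h)$ and $e(h')$ has coordinate sum $m+1$ and norm $R=\sqrt{m+1-H/2}$. Distinct values of $R$ differ by at least $\zeta=1/(4\sqrt{m+1})$. Let $R^*$ be the value at $H^*$.

For each $j$ and each $c\in\{R^*-\zeta,R^*,R^*+\zeta\}$, run one iteration with per-sample gradient $e(h_j)/c$. Multiply each release by $c$, sum its coordinates, and combine the three results as in (2). A group contributes zero unless $H=H^*$, in which case it contributes $(m+1)\zeta/R^*\ge1/4$. The noise in the combination has standard deviation $O(m\sigma)$.

By Chernoff and Gaussian tail bounds, $N=O(m\log(2m)+m^2\sigma\sqrt{\log(2m)})$ groups determine every $s_j$ with probability $0.99$. There are $T=3m$ iterations.

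**(b)** Let $\nu$ be uniform on inputs and labels, and let $s$ and $A$ be uniform. We claim that every test satisfies

$$\mathbb E_{s,A}|\mathbb E_{P_{s,A}}\phi-\mathbb E_\nu\phi|=O(m2^{-m/2}).\tag{6}$$

First consider a bounded function $f(u,v)$ with uniform mean zero, and a single uniform symmetric matrix $A$. Two uniform vectors $u,u'$ are linearly independent except with probability $O(2^{-m})$. When they are, a change of basis shows that $(Au,Au')$ is uniform on the pairs $(v,v')$ with $\langle u',v\rangle=\langle u,v'\rangle$. Hence

$$\mathbb E_A|\mathbb E_uf(u,Au)|^2=\mathbb E_{h,h'}\Big[f(h)\overline{f(h')}\big(1+(-1)^{[h,h']}\big)\Big]+O(2^{-m})=O(2^{-m}).$$

The last step uses that $(-1)^{[h,h']}$ is a Hadamard matrix of order $4^m$.

For fixed $s$, we can thus replace the parts $h_j$ by uniform ones, one at a time, at a mean cost of $O(2^{-m/2})$ each. We then replace the label by a uniform one, at a mean cost over $s$ of at most $2^{-m/2}$. This proves (6).

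For $p=1$, each monomial in Lemma A.1 is a test. Therefore

$$\mathbb E_{s,A}\mathrm{TV}(Q_{P_{s,A}},Q_\nu)\le1/M+M^{O(\log M)}m2^{-m/2}.\tag{7}$$

Apply (6) to the product of the label and a fixed classifier. It shows that an output independent of $(s,A)$ has accuracy at least $0.6$ with probability $O(m2^{-m/2})$. Learning thus requires $\log^2M=\Omega(m)$.

**(c)** For $\omega\sim\mathcal N(0,I_d)$, Gaussian integration by parts gives

$$\frac{v_a}{\sqrt{1+\|v\|^2}}=\sqrt{\pi/2}\;\mathbb E\big[\omega_a\,\mathrm{erf}(\langle\omega,v\rangle/\sqrt2)\big].$$

On the range $|t|\le2^M\|\omega\|$, split $\mathrm{erf}(t/\sqrt2)$ using the cutoffs $\chi(t)$ and $\chi(4^{-l}t)-\chi(4^{1-l}t)$ for $l\ge1$. This gives $O(M+\log(2+\|\omega\|))$ pieces. Each is a dilate of an $O(1)$-Lipschitz function supported in $[-4,4]$, so its Fourier transform has $L^1$ norm $O(1)$.

Each coordinate of the softly clipped average is therefore a mixture, of total variation $O(M)$, of functions $\prod_i\phi(z_i)$ with $\phi$ a test. Each monomial is such a mixture of total variation $O(M)^r$. Since

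$$|(\mathbb E_P\phi)^p-(\mathbb E_\nu\phi)^p|\le p\,|\mathbb E_P\phi-\mathbb E_\nu\phi|,$$

Lemma A.1 and (6) again give (7), and we conclude as in (b). □

## Appendix D. Proof of Theorem 5.1

**Lemma D.1.** *One BN layer, together with per-sample circuits of polynomial size, can give every sample the multiset of all inputs in its group.*

*Proof.* Suppose a binary feature equals one on a fraction $f$ of the group. For a sample whose own bit is $b$, BN outputs $(b-f)/\sqrt{f(1-f)+\epsilon_0}$, where $\epsilon_0>0$ is its fixed stabilizer. This is strictly decreasing in $f$. Threshold gates therefore recover the count $pf$ from the output and $b$.

View each input as an integer $x$, and use the binary digits of $x,x^2,\dots,x^p$ as features. The counts give the first $p$ power sums of the group. Newton's identities give $\prod_i(X-x_i)$, whose integer roots can be found in polynomial time. □

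**The network.** The output on sample $i$ is $\langle w,a_i\rangle+\mathsf{head}(w,x_i)$, where the frozen circuit computes $a_i$ from the sample and the multiset of inputs. The head is zero if $\|w\|_\infty\le1$. Otherwise, it evaluates the classifier described by the bits $\mathbf 1[w_j>0]$. At $w=0$, the gradient of the average hinge loss is $-\frac1p\sum_iy_ia_i$. One step of size one therefore gives

$$w=\sum_{\text{groups}}\mathsf{CP}\Big(\frac1p\sum_iy_ia_i\Big)-\sigma\xi.\tag{8}$$

**Parity from clipping.** Interpolate $\sin(\pi t/2)$ linearly between consecutive odd integers in $[-p,p]$, and extend it by constants. The result is odd and has slopes in $\{0,\pm1\}$. Matching the changes of slope shows that, for odd $t$ with $|t|\le p$,

$$\sin(\pi t/2)=\sum_{c\text{ odd},\ 1\le c\le p}\lambda_c\,\mathsf{CP}(t/c),\qquad|\lambda_c|\le2c.$$

Put $\Lambda=\sum_c|\lambda_c|\le p^2$.

Call a group *good* if its inputs are distinct and the vectors $(x_i,1)$ span $\mathbb F_2^{m+1}$. For $p=m+3$ and $m\ge8$, each condition fails with probability at most $1/4$. If the group is not good, all $a_i$ are zero.

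For a good group, the circuit draws $j\in[m]$ uniformly and draws $c$ with probability $|\lambda_c|/\Lambda$. By Gaussian elimination on the sorted inputs, it finds a set $S$ with $\sum_{i\in S}(x_i,1)=(e_j,1)$. Then $|S|$ is odd and $\prod_{i\in S}y_i=(-1)^{s_j}$. The circuit sets

$$a_i=-\frac pc\,\mathrm{sign}(\lambda_c)\,(-1)^{(|S|-1)/2}\,\mathbf 1[i\in S]\,e_j,$$

which uses no labels.

Let $t=\sum_{i\in S}y_i$, which is odd. Averaged over $c$, the group's term in (8) equals

$$-\frac{e_j}\Lambda(-1)^{(|S|-1)/2}\sin(\pi t/2)=-\frac{e_j}\Lambda(-1)^{(|S|-t)/2}=-\frac{e_j}\Lambda(-1)^{s_j}.$$

So $w_j$ is Gaussian noise plus a sum of $N$ independent terms in $[-1,1]$. Their mean has absolute value at least $1/(2mp^2)$, and it is positive exactly when $s_j=1$. By Hoeffding's inequality, $N=O(m^6\log m+\sigma m^3\sqrt{\log m})$ ensures that, with probability $0.99$, every $w_j$ has the correct sign and $|w_j|>1$.

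To classify $x$, evaluate the network on $p$ copies of $x$. This group is not good, so the output is the head, which equals $(-1)^{\langle s,x\rangle}$. □

## Appendix E. Proof of Theorem 5.2

Let $\ell_s$ be the density of $P_s^k$ with respect to $\nu^k$. The functions $\ell_s-1$ are orthogonal and have squared norm $2^k-1$. By Bessel's inequality, every $\Phi:\mathcal Z^k\to[-1,1]$ satisfies

$$\mathbb E_s|\mathbb E_{P_s^k}\Phi-\mathbb E_{\nu^k}\Phi|\le2^{(k-m)/2}.\tag{9}$$

This is the usual bound for $k$-sample queries [13].

**(a)** Apply (9) with $k=p$ to each monomial in Lemma A.1. This gives

$$\mathbb E_s\mathrm{TV}(Q_{P_s},Q_\nu)\le1/M+M^{O(\log M)}2^{(p-m)/2}.$$

As in Corollary 3.3, learning requires the last term to be $\Omega(1)$.

**(b)** Now $\psi_{kj}=g_{kj}=b_0+\sum_iy_ib_i$, where the vectors $b_i$ depend only on the inputs. They are Fourier coefficients, with respect to the labels, of a function with values in the unit ball. Hence $\|b_i\|\le1$.

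Each monomial is thus a sum of at most $(p+1)^r$ terms, each bounded by one and each involving at most $r$ labels. In each term, integrate out the inputs of the other samples, whose law does not depend on $s$, and apply (9) with $k\le r$. Lemma A.1 then gives

$$\mathbb E_s\mathrm{TV}(Q_{P_s},Q_\nu)\le1/M+M^{O(\log M)}2^{-m/2},$$

and we conclude as in Corollary 3.3. □

## Appendix F. Proof of Theorem 5.3

**From privacy to replicability.** This step is known [18], [19]. We include a short proof.

Let $\mathcal A$ be the given algorithm, and put $\delta_0=c/n_0$, $p=Cn_0^2$ and $\beta=n_0/p$, where $C$ is a large integer constant. For $S\in\mathcal Z^p$, let $\mu_S$ be the output law of $\mathcal A$ on $n_0$ samples drawn from $S$ without replacement.

Fix an index $i$. Write $\mu_S=(1-\beta)\mu_0+\beta\mu_1$, according to whether $i$ is drawn, so that $\mu_0$ does not depend on $z_i$. Replacing $i$ by a uniform unused index and applying DP shows that $\mu_1=a+b$, where $0\le a\le e\mu_0$ and $b\ge0$ has mass at most $\delta_0$. Therefore

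$$\big\|\sqrt{\mu_S}-\sqrt{(1-\beta)\mu_0}\big\|_2^2=O(\beta^2+\beta\delta_0).$$

By the triangle inequality, the same bound holds for the squared change in $\sqrt{\mu_S}$ when $z_i$ is replaced. Applying the Efron–Stein inequality to each coordinate gives, for independent $S,S'\sim P^p$,

$$\mathbb E\,\mathrm{TV}(\mu_S,\mu_{S'})^2\le\mathbb E\|\sqrt{\mu_S}-\sqrt{\mu_{S'}}\|_2^2=O(n_0^2/p+n_0\delta_0)=O(1/C+c).$$

Correlated sampling [25] draws from any distribution on a finite set using shared coins, so that the draws from two distributions differ with probability at most twice their total variation distance. For large $C$ and small $c$, drawing from $\mu_S$ in this way is replicable. Its output has the same law as that of $\mathcal A$, so it succeeds with probability $0.99$.

**From replicability to DP-SGD.** Take a replicable algorithm on $p$ samples. Draw its coins $\omega$ once, and fix them in the network. Let $h_\omega$ be its most likely output given $\omega$, and let $\pi_\omega$ be the probability of that output.

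Replicability gives $\mathbb E\pi_\omega\ge0.99$, so $\Pr[\pi_\omega<3/4]\le0.04$. The probability that $\pi_\omega\ge3/4$ and $h_\omega$ is unacceptable is at most $0.01/(3/4)<0.02$. Assume that neither event occurs.

Use the network of Appendix D, and apply Lemma D.1 to the labelled samples. The circuit orders the group at random, runs the replicable algorithm, and writes its output as $b\in\{\pm1\}^K$. It sets $a_i=y_ib/\sqrt K$. Each group then contributes exactly $b/\sqrt K$ to (8).

In every coordinate, these contributions are independent and have mean at least $1/(2\sqrt K)$ in the direction of the corresponding bit of $h_\omega$. By Hoeffding and Gaussian tail bounds, $N=O(\sigma\sqrt{K\ln(2K)})$ groups ensure that, with probability $0.99$, all $|w_j|>1$ and the signs of $w$ encode $h_\omega$.

At test time the label slot is set to zero. Then $a_i=0$, and the head evaluates $h_\omega$. The total failure probability is below $0.1$, and $n=Np$ is as stated. If the replicable algorithm and the evaluation of classifiers run in polynomial time, every circuit above has polynomial size. □
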